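# Successive Convexification without Strict Complementarity: Exact Fractional Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive convexification (SCvx) algorithm of Mao, Szmuk, Xu and Açıkmeşe converges superlinearly at solutions that satisfy linear independence, a binding (vertex) condition and strict complementarity. We study what remains of this rate when one multiplier vanishes and the second-order sufficient condition holds. The derivatives at the solution define an index $p$, the time at which an explicit quadratic iteration leaves a half-space. Suppose that this exit is strict and that the acceptance threshold $\rho_0$ is below an explicit bound. Then runs that start in a certain open set and stay near the solution converge with R-order exactly $2^{(p-1)/(p+1)}$, and only linearly if $p=1$. Every finite $p$ occurs in an optimal control problem with one state, one control and a linear cost. On these problems, any fixed $\rho_0>0$ combined with a large penalty weight gives linear convergence from an open set. With several vanishing multipliers, a box trust region and small $\rho_0$, every order $2^D$ with rational $D\in[0,1)$ occurs.

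## 1. Introduction

The SCvx algorithm [5, 6] solves a non-convex optimal control problem by repeatedly minimizing a linearized exact penalty function over a trust region. Mao, Szmuk, Xu and Açıkmeşe [6, Theorem 4.7] obtain a superlinear rate from three assumptions: linear independence of the active gradients (LICQ), a binding condition motivated by bang-bang control, and strict complementarity. Luo, Elango and Açıkmeşe [4] corrected the argument and connected it to work on successive linear programming [11, 12]. They observed that strict complementarity cannot be supplied by the choice of subproblem solver, and they proposed characterizing the rate under weaker assumptions.

There are reasons to expect that strict complementarity is dispensable. Under the other two assumptions the active constraints form a regular square system, on which Newton's method converges quadratically whatever the multipliers are. Sequential quadratic programming with exact Hessians also keeps its quadratic rate without strict complementarity, given LICQ and second-order sufficiency [1].

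For first-order models, however, the classical quadratic rates rely on a sharp minimum [2, 3, 11], and a vanishing multiplier destroys sharpness. The closest negative results concern linear convergence. They include Yuan's example for nonsmooth trust-region methods [10], which is related to the Maratos effect [7], the local rates of sequential convex programming surveyed in [8], and the crawling described by Reynolds and Mesbahi [9]. We know of no earlier determination of the order of SCvx at a binding solution with a vanishing multiplier.

This paper makes three contributions. First, we treat one vanishing multiplier under second-order sufficiency. We define an exit index $p$ and a threshold $\rho_*$. If the exit is strict and $\rho_0<\rho_*$, runs that start in a certain open set and remain near the solution repeat a cycle. One step raises the error to the order of its square root, and then $p$ Newton steps each square it. The resulting orders are
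$$1,\quad 2^{1/3},\quad 2^{1/2},\quad 2^{3/5},\quad\dots,\quad 2^{(p-1)/(p+1)},\quad\dots$$
If the degenerate constraint is affine, as a control bound is, then no run that stays near the solution has a smaller order. In that case $\rho_*>0$, so the value $\rho_0=0$ used in the experiments of [6] is covered. For fixed $\rho_0>0$ we show that large penalties on curved dynamics produce linear convergence from an open set, whatever $p$ is.

Second, we consider independent problems of this kind, with odd exit indices, that share one trust-region radius. For small $\rho_0$ and on open sets of initial guesses, the order is $2^D$. Here $D$ is the density of the integers missed by a family of arithmetic progressions. In particular, systems that are each solved with order close to two can together be solved only linearly.

Third, we realize all these orders with the dynamics $x_{i+1}=x_i-x_i^2+u_i$, box constraints and a linear cost. A small change of the cost restores all the assumptions of [6], with smallest inequality multiplier $\sigma>0$. For $p=1$ and small $\rho_0$, SCvx can then need $\Omega(\log^2(1/\sigma))$ subproblems to reach accuracy $\sqrt\sigma$.

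Section 2 fixes the setting. Section 3 describes a single succession, Section 4 derives the rates, and Section 5 gives the examples. Section 6 concludes.

## 2. Successive Convexification

### 2.1. Problem Formulation

As in [6, Sections 3 and 4], the states and controls are collected in one vector $z\in\mathbb R^n$.

**Problem 2.1 (Non-Convex Problem).** For finitely many $C^2$ functions $g_i$,
$$\min_z\ g_0(z)\quad\text{subject to}\quad g_i(z)=0\ \ (i\in\mathcal I_{eq}),\qquad g_i(z)\le0\ \ (i\in\mathcal I_{ineq}).$$

Let $P_i(s)=|s|$ for an equality and $P_i(s)=\max(0,s)$ for an inequality. For weights $\lambda_i>0$, the penalty function and its convex model are
$$J(z)=g_0(z)+\sum_i\lambda_iP_i(g_i(z)),$$
$$L_z(d)=g_0(z)+\nabla g_0(z)^Td+\sum_i\lambda_iP_i\big(g_i(z)+\nabla g_i(z)^Td\big).$$
An affine constraint may be imposed explicitly. We encode this by $\lambda_i=\infty$, with $\infty\cdot0=0$. All points considered satisfy the explicit constraints, and "open" means open relative to the set they define.

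**Assumption 2.2 (One Vanishing Multiplier).** The point $\bar z$ is a KKT point of Problem 2.1, and the following hold.

(a) Exactly $n$ constraints, equalities included, vanish at $\bar z$. We number them first and write $c=(g_1,\dots,g_n)$. The Jacobian $A(z)$ of $c$ is invertible at $\bar z$.

(b) The first constraint is an inequality with multiplier $\bar\mu_1=0$. Every other binding inequality has a positive multiplier, and $\lambda_i>|\bar\mu_i|$ for $i\le n$.

(c) We have $\xi^TW\xi>0$, where
$$W=\nabla^2(g_0+\bar\mu^Tc)(\bar z),\qquad \xi=-A(\bar z)^{-1}\chi,\qquad \chi=(1,0,\dots,0)^T.$$

Part (a) is LICQ together with the binding assumption of [6]. The vector $\xi$ is tangent to the feasible edge obtained by releasing the first constraint. Part (c) is the second-order sufficient condition.

### 2.2. The SCvx Algorithm

We write $\|\cdot\|$ for the Euclidean norm. The trust region may use any seminorm $\|\cdot\|_T$ with $\|\xi\|_T>0$.

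**Algorithm 2.1 (SCvx [6]).** Choose $0\le\rho_0<\rho_1<\rho_2<1$, $\alpha,\beta>1$, an initial radius $r\ge r_l>0$ and a guess $z^0$. At $z=z^k$:

1. Minimize $L_z(d)$ subject to $\|d\|_T\le r$.
2. Put $\Delta L=J(z)-L_z(d)$ and $\Delta J=J(z)-J(z+d)$. Stop if $\Delta L=0$. Otherwise put $\rho=\Delta J/\Delta L$.
3. If $\rho<\rho_0$, divide $r$ by $\alpha$ and return to step 1.
4. Otherwise set $z^{k+1}=z+d$. Divide $r$ by $\alpha$ if $\rho<\rho_1$, and multiply it by $\beta$ if $\rho\ge\rho_2$. Then replace $r$ by $\max(r,r_l)$.

Since we study asymptotic rates, the exact stationarity test in step 2 replaces the stopping rule of [6]. A *succession* is one accepted step, and it may require many subproblems.

Put $e^k=z^k-\bar z$. The *R-order* of a convergent run is
$$\lim_{k\to\infty}\big(\log(1/\|e^k\|)\big)^{1/k},$$
when this limit exists. Convergence is *exactly linear* if $\log(1/\|e^k\|)=\Theta(k)$.

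A run is *local* if $\|e^k\|\le\delta$ for all $k$. Here $\delta>0$ is a sufficiently small constant that depends on the problem and the parameters. Every run converging to $\bar z$ has a local tail. If $\bar z$ is the unique global minimizer of $J$ and the sublevel sets are bounded, then every run started close enough to $\bar z$ is local, because $J(z^k)$ does not increase.

### 2.3. The Exit Index

Near $\bar z$, define the multiplier estimate and its first component by
$$\mu(z)=-A(z)^{-T}\nabla g_0(z),\qquad m(z)=\mu_1(z).$$
We call $-A(z)^{-1}c(z)$ the *Newton step*. When it is one of several solutions of the subproblem, we assume that it is selected. This convention matters only when $m(z)=0$ exactly, and it is used only in Theorems 4.2 and 5.2(i).

The leading term of the error after a Newton step is given by the quadratic map
$$Q(\eta)=\tfrac12A(\bar z)^{-1}c''(\bar z)[\eta,\eta].$$

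**Definition 2.3 (Exit Index).** Let $\xi^0=\xi$, $\xi^{j+1}=Q(\xi^j)$ and $\kappa_j=\xi^TW\xi^j$, so that $\kappa_0>0$. The exit index is
$$p=\inf\{j\ge1:\kappa_j\le0\}\in\{1,2,\dots,\infty\}.$$
The exit is *strict* if $p<\infty$ and $\kappa_p<0$.

Finally, put $q=\frac12c''(\bar z)[\xi,\xi]$ and
$$\phi=\sum_{i=2}^n\big(\lambda_iP_i(q_i)-\bar\mu_iq_i\big)\ge0,\qquad \psi=\lambda_1\max(0,q_1),\qquad \rho_*=\frac{\kappa_0/2-\psi}{\kappa_0+\phi}.$$
If $g_1$ is affine or concave, then $\psi=0$ and $\rho_*>0$.

## 3. Local Analysis of a Succession

Assumption 2.2 holds throughout this section, and $z=\bar z+e$ with $e\ne0$ small. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Constants do not depend on $z$ or on the current radius.

For $s\in\mathbb R^n$, write
$$t(s)=\max(0,-s_1),\qquad s^\perp=s+t(s)\chi,\qquad \Phi_z(s)=\sum_{i=1}^n\lambda_iP_i(s_i)-\mu(z)^Ts.$$
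By Assumption 2.2(b), there is $\gamma>0$ such that, near $\bar z$,
$$\Phi_z(s)=\Phi_z(s^\perp)+m(z)t(s),\qquad \Phi_z(s^\perp)\ge\gamma\|s^\perp\|. \tag{3.1}$$
Define
$$\tau=t(c(z)),\qquad y=\|c(z)^\perp\|,\qquad V=\Phi_z(c(z)^\perp)\asymp y,\qquad G=J(z)-J(\bar z).$$
Thus $\tau$ measures position along the edge, and $y$ measures distance from it. With $\xi(z)=-A(z)^{-1}\chi$, consider the steps
$$d_h=-A(z)^{-1}c(z)^\perp+h\,\xi(z).$$
They satisfy $c(z)+A(z)d_h=-(\tau+h)\chi$. The Newton step is $d_{-\tau}$.

**Lemma 3.1 (Local Estimates).** As $e\to0$,
$$\|e\|\asymp y+\tau,\qquad G\asymp y+\tau^2, \tag{3.2}$$
$$m(z)=\xi^TWe+o(\|e\|)=(\kappa_0+o(1))\tau+O(y), \tag{3.3}$$
$$e+d_{-\tau}=Q(e)+o(\|e\|^2). \tag{3.4}$$

*Proof.* From $c(z)=A(\bar z)e+O(\|e\|^2)$ we get $\|e\|\asymp y+\tau$ and $e=\tau\xi+O(y+\tau^2)$. The Lagrangian $\mathcal L=g_0+\bar\mu^Tc$ is stationary at $\bar z$, so
$$G=\tfrac12e^TWe+o(\|e\|^2)+\Phi_{\bar z}(c(z)^\perp).$$
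The last term is comparable to $y$, and $\kappa_0>0$. This proves (3.2).

Since $\bar\mu^TA(z)\xi(z)=-\bar\mu_1=0$, we have
$$m(z)=\nabla g_0(z)^T\xi(z)=\nabla\mathcal L(z)^T\xi(z),$$
which gives (3.3). Finally, $A(z)e-c(z)=\frac12c''(\bar z)[e,e]+o(\|e\|^2)$, which gives (3.4). ∎

The next lemma reduces the subproblem to one dimension.

**Lemma 3.2 (Solutions of the Subproblem).** Fix $K$ sufficiently large and $r_0>0$ sufficiently small. There is $c_0>0$ such that the following hold near $\bar z$.

(i) If $m(z)\ge0$, the Newton step minimizes $L_z$ over $\mathbb R^n$. It is the only minimizer if $m(z)>0$.

(ii) If $r>0$ and $Ky\le r\le r_0$, then $\{h:\|d_h\|_T\le r\}=[h_-,h_+]$, where
$$\pm h_\pm=\frac{r+O(y)}{\|\xi(z)\|_T}\asymp r.$$
The solutions of the subproblem are the steps $d_h$ for which $h$ minimizes $m(z)h$ on $[\max(-\tau,h_-),\,h_+]$.

(iii) If $m(z)<0$ and $r>r_0$, every solution has $\|d\|\ge c_0$.

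*Proof.* Given $d$, put $s=c(z)+A(z)d$. Then
$$L_z(d)=g_0(z)+\mu(z)^Tc(z)+\Phi_z(s)+S_z(d).$$
The term $S_z\ge0$ comes from the nonbinding constraints and vanishes for small $d$. Write $d=d_h+v$, with $h=t(s)-\tau\ge-\tau$ and $v=A(z)^{-1}s^\perp$. By (3.1), for some $\gamma'>0$,
$$L_z(d)\ge L_z(d_0)+m(z)h+\gamma'\|v\|, \tag{3.5}$$
with equality if $v=0$ and $d$ is small. This proves (i).

For (ii), we have $\|d_0\|_T=O(y)$, so $\|d_0\|_T\le r/2$ when $K$ is large. The triangle inequality gives the formula for $h_\pm$. The convex function $h\mapsto\|d_h\|_T$ rises by at least $r/2$ between $0$ and $h_\pm$. Its slope outside $[h_-,h_+]$ is therefore bounded away from zero in absolute value.

Let $d=d_h+v$ lie in the trust region, and let $h'$ be the projection of $h$ onto $[h_-,h_+]$. Then $h'\ge-\tau$. Since $\|d_h\|_T\le r+\|v\|_T$, the slope bound gives $|h-h'|\le C\|v\|$. By (3.5),
$$L_z(d)-L_z(d_{h'})\ge(\gamma'-C|m(z)|)\,\|v\|.$$
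As $m(z)\to0$, every solution has $v=0$, and (ii) follows.

For (iii), compare a solution with the solution for radius $r_0$. Then (3.5) gives $h\ge h_+(r_0)$. Hence $\|s\|$, and therefore $\|d\|$, is bounded away from zero. ∎

Let $E=J(z+d)-L_z(d)$ denote the model error. A step is accepted exactly when
$$E\le(1-\rho_0)\Delta L. \tag{3.6}$$

**Lemma 3.3 (Reduction and Model Error).** For a small step $d_h$ with $h\ge-\tau$,
$$\Delta L=V-m(z)h,\qquad |E|+y(z+d_h)=O(\|d_h\|^2). \tag{3.7}$$
As $\|e\|$, $|h|$ and $y/|h|$ tend to zero,
$$\big(\tfrac12\kappa_0+\phi-o(1)\big)h^2\le E\le\big(\tfrac12\kappa_0+\phi+\psi+o(1)\big)h^2. \tag{3.8}$$
In the same limit, if $g_1(z+d_h)\le0$, then
$$V(z+d_h)=(\phi+o(1))h^2. \tag{3.9}$$

*Proof.* The formula for $\Delta L$ follows from (3.1). Taylor's theorem gives
$$c(z+d_h)=-(\tau+h)\chi+\tfrac12c''(\bar z)[d_h,d_h]+o(\|d_h\|^2),$$
with no remainder in the affine components. This yields the rest of (3.7).

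In the stated limit $d_h=h\xi+o(|h|)$, so the quadratic term is $h^2q+o(h^2)$. This gives (3.9), and also
$$E=h^2\Big(\tfrac12\xi^T\nabla^2g_0(\bar z)\xi+\sum_{i=2}^n\lambda_iP_i(q_i)+o(1)\Big)+\lambda_1P_1(g_1(z+d_h)).$$
Here $\frac12\xi^T\nabla^2g_0(\bar z)\xi=\frac12\kappa_0-\bar\mu^Tq$. The last term lies between $0$ and $(\psi+o(1))h^2$. ∎

We now fix $K$ and $r_0$ so that Lemma 3.2 holds and (3.8) gives $E\asymp r^2$ for $h=h_+$ and $Ky\le r\le r_0$. We take $\delta<c_0/2$, so that a local run never accepts a step from Lemma 3.2(iii).

By (3.3), the Newton step has $\Delta L=V+m(z)\tau\asymp y+\tau^2>0$. By convexity, $\Delta L>0$ at every radius. A local run can therefore stop only at $\bar z$.

When $m(z)<0$, the model prefers to move along the edge away from $\bar z$. We call such a succession an *excursion*.

**Lemma 3.4 (Excursion and Return).** Suppose $m(z)<0$. Then $y\asymp\|e\|$, and the following hold.

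(i) For $Ky\le r\le r_0$, the unique solution is $d_{h_+}$, with $\Delta L\asymp\|e\|$ and $E\asymp r^2$. In a local run, the accepted radius satisfies $r\asymp\|e\|^{1/2}$.

(ii) Let $\rho_0<\rho_*$, $h=h_+$ and $z^+=z+d_h$. As $r$ and $\|e\|/r$ tend to zero, $z^+-\bar z=h\xi+o(h)$. Once they are small enough, $m(z^+)>0$, and the Newton step at $z^+$ satisfies (3.6) with $\Delta J\asymp G(z^+)\asymp r^2$.

*Proof.* By (3.3), $m(z)<0$ forces $\tau=O(y)$, so $y\asymp\|e\|$. Lemmas 3.2 and 3.3 give $\Delta L=V+|m(z)|h_+\asymp\|e\|$ and $E\asymp r^2$.

Thus, within $[Ky,r_0]$, the test (3.6) holds for $r\le C^{-1}\|e\|^{1/2}$ and fails for $r\ge C\|e\|^{1/2}$. The trial radii start at $r_l$ or above and decrease by the factor $\alpha$. Since $Ky=o(\|e\|^{1/2})$, part (i) follows.

In (ii), $z^+-\bar z=h\xi(z)+O(\|e\|)$. Lemmas 3.1 and 3.3 give, at $z^+$,
$$\tau=(1+o(1))h,\quad y=O(h^2),\quad V=(\phi+o(1))h^2,\quad m=(\kappa_0+o(1))h.$$
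The Newton step there has $\Delta L=(\kappa_0+\phi+o(1))h^2$. By (3.8), its ratio is at least
$$1-\frac{\kappa_0/2+\phi+\psi}{\kappa_0+\phi}-o(1)=\rho_*-o(1).$$
Since $\rho_*>\rho_0\ge0$, the step is accepted and $\Delta J\asymp h^2$. By (3.2), $G(z^+)\asymp h^2$. ∎

**Lemma 3.5 (Short Steps).** Suppose that $m(z)\ge0$ and that the Newton step is rejected. Then $y=O(\tau^2)$. The accepted step is $d_{-s}$, where
$$s\asymp\tau,\qquad s<\tau,\qquad s=(1+o(1))\,r/\|\xi\|_T,$$
and $r$ is the accepted radius. We call this a *short step*.

*Proof.* The Newton step has $\Delta L\ge V\ge\gamma y$ and $E=O(\|e\|^2)$. Its rejection forces $y=O(\|e\|^2)$. Hence $y=O(\tau^2)$ and $m(z)=(\kappa_0+o(1))\tau$.

For $Ky\le r\le\tau/C$ with $C$ large, the solution is $d_{h_-}$. It has $\Delta L\ge m(z)|h_-|\asymp\tau r$ and $E=O(r^2)$, so it passes (3.6) if $C$ is large enough. Since $Ky=o(\tau)$, backtracking ends at a radius $r\ge\tau/(\alpha C)$. The accepted step is not the Newton step, so Lemma 3.2(ii) gives the claim. ∎

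In particular, the Newton step is accepted at the first trial whenever $m(z)>0$ and $y\asymp\|e\|$.

## 4. Convergence Rate

### 4.1. Exact Order

**Theorem 4.1 (Exact Order).** Suppose that Assumption 2.2 holds, the exit is strict, and $\rho_0<\rho_*$. Consider a local run with $m(z^{k_0})<0$ for some $k_0$. From $k_0$ on, it repeats one excursion followed by $p$ Newton steps. With $k_j=k_0+j(p+1)$,
$$\|e^{k_j+1+i}\|\asymp\|e^{k_j}\|^{2^{i-1}},\qquad i=0,\dots,p. \tag{4.1}$$
The run converges to $\bar z$ with R-order exactly $2^{(p-1)/(p+1)}$, and
$$\limsup_{k\to\infty}\|e^{k+1}\|/\|e^k\|=\infty.$$
If $p=1$, convergence is exactly linear. The number of subproblems needed to reach $\|e^k\|\le\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$ if $p=1$ and $\Theta(\log(1/\varepsilon))$ if $p\ge2$.

*Proof.* The vectors $\xi^0,\dots,\xi^p$ are nonzero, because $\kappa_0,\dots,\kappa_p$ are. None of $\xi^1,\dots,\xi^p$ is a positive multiple of $\xi$. Otherwise the directions would repeat periodically, and $\kappa_p$ would be positive.

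Working backward from $i=p$, choose open cones $\mathcal K_i\ni\xi^i$ such that every nonzero $\eta$ in the closure of $\mathcal K_i$ has the following properties:

- $\xi^TW\eta$ has the sign of $\kappa_i$;
- if $i\ge1$, then $\eta$ is not a positive multiple of $\xi$;
- if $i<p$, then $Q(\eta)\in\mathcal K_{i+1}$.

Let $e\in\mathcal K_i$ be small. Lemma 3.1 and compactness of the unit sphere give three consequences. First, $m(z)$ has the sign of $\kappa_i$. Second, $y\asymp\|e\|$ if $i\ge1$, because $(A(\bar z)\eta)^\perp$ vanishes only on the ray through $\xi$. Third, if $i<p$, the Newton step gives an error in $\mathcal K_{i+1}$ of size $\asymp\|e\|^2$.

By Lemma 3.4, the excursion from $z^{k_0}$ produces an error in $\mathcal K_0$ of size $\asymp\|e^{k_0}\|^{1/2}$, and the next Newton step is accepted. By Lemma 3.5, so are the following $p-1$ Newton steps. The error is then in $\mathcal K_p$, where $m<0$. Induction proves the cycle and (4.1). The excursions make $\|e^{k+1}\|/\|e^k\|$ unbounded once we know that $e^k\to0$.

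Put $\ell_j=\log(1/\|e^{k_j}\|)$. Then
$$\ell_{j+1}=2^{p-1}\ell_j+O(1). \tag{4.2}$$
If $p\ge2$ and $\delta$ is small, this gives $\ell_j=\Theta(2^{(p-1)j})$, and (4.1) gives the R-order.

If $p=1$, then (4.2) gives $\ell_j=O(j)$. On the other hand, $G$ never increases, and each return step reduces it by a fixed factor. Since $G(z^{k_j})\asymp\|e^{k_j}\|$, we obtain $\ell_j=\Theta(j)$.

After an excursion the radius is reset to $r_l$. The next excursion therefore starts with a radius in $[r_l,\beta^pr_l]$. By Lemma 3.4(i), cycle $j$ uses
$$\frac{\ell_j}{2\log\alpha}+O(1) \tag{4.3}$$
subproblems. By (4.1) and (4.2), accuracy $\varepsilon$ is first reached in a cycle with $\ell_j=\Theta(\log(1/\varepsilon))$. Summing (4.3) gives both counts. ∎

The set $\{m<0\}$ is open and contains $\bar z+s\xi^p$ for all small $s>0$. If no constraint is imposed explicitly, (3.3) shows that it fills asymptotically half of a small ball about $\bar z$.

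For an affine degenerate constraint, the order in Theorem 4.1 is also a guarantee.

**Theorem 4.2 (Guaranteed Order).** Suppose that Assumption 2.2 holds, $g_1$ is affine, and $\rho_0<\rho_*$. Every local run either stops at $\bar z$ or converges to it with
$$\liminf_{k\to\infty}\big(\log(1/\|e^k\|)\big)^{1/k}\ge2^{(p-1)/(p+1)},$$
where the right side is $2$ if $p=\infty$. If the exit is strict, an infinite local run either eventually consists of Newton steps or behaves as in Theorem 4.1.

*Proof.* A Newton step gives $g_1=0$, and hence $\tau=0$. By Lemma 3.5, it cannot be followed by a short step. By Lemma 3.4, an excursion is followed by a Newton step. Short steps therefore occur only at the start of the run.

Suppose that all steps are short, say $d_{-s_k}$ with accepted radii $\hat r_k$. Then $\tau_{k+1}=\tau_k-s_k$ decreases geometrically, and $\hat r_k\to0$. Eventually every succession starts at $r_l$, so all trial radii belong to the sequence $r_l,r_l/\alpha,r_l/\alpha^2,\dots$

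At $z^{k+1}$, the radius $\hat r_k$ gives the step $d_{-s}$ with
$$s=\min\{\tau_{k+1},(1+o(1))s_k\}.$$
Here $y_{k+1}=O(s^2)$, by (3.7) and Lemma 3.5. By (3.3), (3.7) and (3.9), this step has
$$\Delta L\ge(1-o(1))(\phi s_k^2+\kappa_0\tau_{k+1}s)\ge(1-o(1))(\phi+\kappa_0)s^2.$$
By (3.8), its ratio is at least $\rho_*-o(1)$, so it would be accepted. Thus $\hat r_{k+1}\ge\hat r_k$ for large $k$, which contradicts $\hat r_k\to0$.

There are therefore finitely many short steps. If there are also finitely many excursions, the tail is Newton's iteration, which converges at least quadratically. Otherwise the return steps drive $G$ to zero, so $e^k\to0$.

In the latter case fix a finite $p'\le p$. By (3.3), (3.4) and Lemma 3.4, every sufficiently late excursion is followed by at least $p'$ Newton steps. An excursion multiplies $\log(1/\|e^k\|)$ by $\frac12+o(1)$, and a Newton step multiplies it by at least $2-o(1)$. Excursions have frequency at most $1/(p'+1)$, so the lower limit is at least $2^{1-2/(p'+1)}$. Take $p'=p$, or let $p'\to\infty$ if $p=\infty$.

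The last assertion holds because one excursion is enough to apply Theorem 4.1. ∎

### 4.2. Large Penalty Weights

A restriction on $\rho_0$ is needed in Theorem 4.2. If an equality constraint has $q_i\ne0$, then $\phi$ grows without bound with its weight. The next result shows that this causes crawling of the kind described in [9], for every $p$.

**Theorem 4.3 (Linear Convergence).** Suppose that Assumption 2.2 holds, $\rho_0>0$, and $\phi\ge32\kappa_0/\rho_0^3$. Put $\theta=\rho_0/4$. Every local run that starts in the open set
$$\Omega=\{z:V<\theta^2\phi\,\tau^2\}$$
converges exactly linearly. This set contains the feasible edge $\{y=0,\ \tau>0\}$ near $\bar z$.

*Proof.* In $\Omega$ we have $y=O(\tau^2)$ and $m=(\kappa_0+o(1))\tau$. The accepted step is a Newton step or a short step, so it is $d_{-s}$ with $s\asymp\tau$ and $s\le\tau$. By (3.6)–(3.8),
$$\phi s^2\le(1-\rho_0)\big(\theta^2\phi+\kappa_0+o(1)\big)\tau^2.$$
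The hypothesis says that $\kappa_0/\phi\le\theta^2\rho_0/2$. Moreover,
$$(1-\rho_0)(1+\rho_0/2)<1-2\theta\le(1+\theta)^{-2}.$$
Hence $s/\tau$ is at most a constant strictly smaller than $\theta/(1+\theta)$.

At the new point, $\tau^+=\tau-s+O(s^2)>0$. By (3.9),
$$V^+=(\phi+o(1))s^2<\theta^2\phi\,(\tau^+)^2.$$
Thus the run stays in $\Omega$, and $\tau^+/\tau$ stays in a compact subinterval of $(0,1)$. Since $\|e\|\asymp\tau$ in $\Omega$, convergence is exactly linear. ∎

### 4.3. Several Vanishing Multipliers

Consider finitely many independent problems, indexed by $b$. Their *direct sum* has all of their variables and constraints, and the sum of their costs. We use the maximum of their seminorms for the trust region. The subproblem then separates, and the blocks interact only through the radius and the acceptance test.

**Theorem 4.4 (Order of a Direct Sum).** Suppose that each block satisfies Assumption 2.2 and $\rho_0<\rho_*$, and has a strict exit at an odd index $p_b=2\nu_b-1$. Choose integers $0\le a_b<\nu_b$. Let $D$ be the density of the integers that lie in none of the classes $a_b \bmod \nu_b$.

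There is an open set, with the solution in its closure, from which every local run converges with R-order exactly $2^D$. If $D=0$, convergence is exactly linear.

*Proof.* Say that a block is in phase $i$ if its error lies in its cone $\mathcal K_i$ from the proof of Theorem 4.1. Start block $b$ in phase $p_b-2a_b$. We show by induction that each succession advances every phase by one, modulo $p_b+1$. Phases are then odd at even times and even at odd times.

If no block is in its last phase $p_b$, all blocks propose Newton steps. Each satisfies $\Delta J_b\ge\rho_0\Delta L_b$. This follows from Lemma 3.4(ii) in phase $0$, and from Lemma 3.5 in the other phases. The combined step is accepted, and $\|e^{k+1}\|\asymp\|e^k\|^2$.

Now suppose that some block is in its last phase. The time is even, so no block is in phase $0$, and $y_b\asymp\|e_b\|$ for all $b$. For $\|e\|^{3/4}\le r\le r_0$, the blocks in their last phase propose excursions and the others propose Newton steps. Summing over the blocks gives
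$$\Delta L\asymp\|e\|,\qquad E\asymp r^2.$$
As in Lemma 3.4(i), the accepted radius is $\asymp\|e\|^{1/2}$. Lemma 3.4(ii) applies to each block that made an excursion. This completes the induction.

Consequently,
$$\|e^{2i+2}\|\asymp\begin{cases}\|e^{2i}\|,& i\equiv a_b \pmod{\nu_b}\text{ for some }b,\\ \|e^{2i}\|^4,&\text{otherwise.}\end{cases}$$
The pattern is periodic. If $D>0$ and $\delta$ is small, the run converges with R-order $4^{D/2}=2^D$.

If $D=0$, the same relation excludes convergence faster than linear. At even times $G\asymp\|e\|$, and the following return step reduces $G$ by a comparable amount. Convergence is therefore exactly linear. ∎

## 5. Optimal Control Examples

Fix $p\ge1$ and let $N=p+3$. The states and controls below are scalars.

**Problem 5.1 (Scalar Optimal Control Problem).**
$$\min\ \sum_{i=2}^{N-1}\big[u_i-\pi_i(x_{i+1}-x_i-u_i)\big]$$
subject to
$$x_{i+1}=x_i-x_i^2+u_i\quad(1\le i<N),\qquad x_1=0,\qquad |x_i|\le R,\qquad 0\le u_i\le R.$$

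To define the coefficients, put
$$X^0_1=0,\qquad X^0_i=1\ \ (i\ge2),\qquad X^{j+1}_i=\sum_{l<i}(X^j_l)^2.$$
Then $X^j_i=0$ for $i\le j+1$, and $X^j_{j+2}=1$. Hence the triangular system
$$\sum_{i=2}^{p+2}\pi_iX^j_i=\begin{cases}1,&0\le j<p,\\-1,&j=p\end{cases} \tag{5.1}$$
has a unique solution, and $\pi_{p+2}=-1$. For $p=1$ the cost is $2x_2-3x_3+x_4+3u_2$.

The dynamics are penalized with a weight $\lambda>\max_i|\pi_i|$, and the other constraints are explicit. The trust region may use any norm of $(x,u)$ or any norm of $u$ alone. The cost and the explicit constraints are affine, so it makes no difference whether they are linearized or kept exact as in [6, Section 2].

**Theorem 5.2 (Realization).** For sufficiently small $R>0$, the origin is the unique global minimizer of $J$ for Problem 5.1. It satisfies Assumption 2.2 with a strict exit at index $p$, and the following hold.

(i) Let $\rho_0<1/(1+(p+1)\lambda)$. Every initial guess close enough to the origin with $x_2\ne0$ gives a run with the rates of Theorem 4.1.

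(ii) Let $\rho_0>0$ and $(p+1)\lambda\ge1+64/\rho_0^3$. Convergence is exactly linear from a nonempty open set.

(iii) Let $p=2\nu-1$, let $\rho_0$ be as in (i), and let $1\le B\le\nu$. On $B$ independent copies with an $\ell_\infty$ trust region, the R-order is exactly $2^{1-B/\nu}$ from a nonempty open set. For $B=\nu$, convergence from this set is exactly linear.

*Proof.* Write the dynamics as $x_{i+1}-x_i+x_i^2-u_i=0$, and take $g_1=-u_1$. The initial condition, the dynamics and the lower control bounds are $2N-1$ binding constraints with independent gradients. The first dynamics equation has multiplier $0$, and the others have multipliers $\pi_i$. The bound on $u_1$ has multiplier $0$, and the other lower bounds have multiplier $1$.

The vector $\xi$ has $u_1=1$, all other controls zero, and states $X^0$. The vector $Q(x,u)$ has zero controls and states $\sum_{l<i}x_l^2$. Thus $\xi^j$ has states $X^j$. The matrix $W$ is diagonal, with entries $2\pi_i$ at $x_2,\dots,x_{N-1}$ and zeros elsewhere. By (5.1),
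$$\kappa_0=\dots=\kappa_{p-1}=2,\qquad \kappa_p=-2,$$
$$\phi=(p+1)\lambda-1,\qquad \rho_*=\frac1{1+(p+1)\lambda}.$$
By (3.2), the origin is the unique minimizer of $J$ on a small enough box. Runs started near it are therefore local. Part (ii) now follows from Theorem 4.3. Part (iii) follows from Theorem 4.4 with $B$ distinct residues modulo $\nu$.

For (i), it suffices to show that $m(z^k)<0$ for some $k$. Every accepted step satisfies the linearized dynamics
$$x^+_{i+1}=(1-2x_i)x_i^++x_i^2+u_i^+.$$
A short step gives $x_2^+=u_1^+>0$. By the proof of Theorem 4.2, there are finitely many short steps, all at the start. So $x_2\ne0$ still holds after them.

A Newton step sets $u^+=0$. If $x_i$ was the first nonzero state, the first nonzero state becomes $x_{i+1}^+=x_i^2>0$. Unless an excursion occurs earlier, $p$ Newton steps therefore lead to
$$x_1=\dots=x_{p+1}=0<x_{p+2}.$$
Computing $m(z)=\nabla g_0^T\xi(z)$ gives
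$$m(z)=2\sum_{i=2}^{p+2}\pi_ix_i\prod_{l=2}^{i-1}(1-2x_l).$$
At the point just reached, this equals $-2x_{p+2}<0$. ∎

The loss of speed persists for a long time when the multiplier is small but positive.

**Corollary 5.3 (Small Multipliers).** Let $\rho_0$ be as in Theorem 5.2(i), and fix an initial guess close enough to the origin with $m(z^0)<0$. Add $\sigma u_1$ to the cost, where $\sigma>0$. The origin then satisfies LICQ, the binding assumption and strict complementarity.

As $\sigma\to0$, reaching $\|e^k\|<\sqrt\sigma$ takes $\Omega(\log(1/\sigma))$ subproblems. If $p=1$, it takes $\Omega(\log(1/\sigma))$ successions and $\Omega(\log^2(1/\sigma))$ subproblems.

*Proof.* The added term changes the first multiplier to $\sigma$. It changes $J$ by between $0$ and $\sigma R$, so the run remains local for small $\sigma$.

The quantities $d_h$, $V$ and $E$ are unchanged, while $m$ increases by $\sigma$ and $G$ by $\sigma\tau$. As long as $\sigma\le\|e\|^2$, these changes are absorbed by the remainders in Lemma 3.1, uniformly in $\sigma$. The proofs of Section 3 and of (4.1)–(4.3) therefore apply, with uniform constants, until $\|e^k\|<\sqrt\sigma$ for the first time.

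By (4.1), the last excursion before that time has $\ell_j=\Omega(\log(1/\sigma))$. Then (4.3) gives the first bound. If $p=1$, then $\ell_j$ increases by at most a constant in each cycle. So $\Omega(\log(1/\sigma))$ cycles have $\ell_j=\Omega(\log(1/\sigma))$, and (4.3) gives the other two bounds. ∎

From the same guess, Newton's method on the binding constraints reaches this accuracy in $O(\log\log(1/\sigma))$ steps, by (3.4).

## 6. Conclusion

Strict complementarity cannot be removed from the superlinear convergence theorem for SCvx, even with one vanishing multiplier, second-order sufficiency and scalar dynamics. For an affine degenerate constraint and $\rho_0<\rho_*$, a local R-order of at least $2^{(p-1)/(p+1)}$ per succession survives, and this bound is attained whenever the exit is strict. The runs of Theorem 4.1 converge at best linearly once rejected subproblems are counted.

We have not determined the exact order when $\kappa_p=0$, for thresholds $\rho_0$ between the ranges of Theorems 4.1 and 4.3, or for several vanishing multipliers in a coupled problem. The general theorems also do not cover implementations that keep the curvature of a convex cost or constraint in the subproblem.
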